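# Optimal Codes Divide Their Pulses Among the Receivers in Covert Communication over Some Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages to $N$ receivers over a finite-alphabet memoryless broadcast channel and must hide the transmission from a warden. Tan and Lee gave a condition under which time-division attains the optimal $\sqrt n$-throughputs. We ask what the other optimal codes look like.

Suppose that their condition holds strictly between consecutive receivers, as it does for binary symmetric channels with distinct crossover probabilities. We prove that the nonzero symbols of every optimal code split into $N$ disjoint layers. Layer $j$ is as large as an optimal point-to-point code for receiver $j$. It is determined by the key, the messages of receiver $j$ and the weaker receivers, and a header of $o(\sqrt n)$ nats.

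If the weakest receiver also has a unique optimal input distribution, this structure gives the minimum key length at every point of the optimal boundary, with no ordering assumption on the warden. On that boundary, a stronger receiver's message cannot replace a weaker receiver's key. This corrects the key-length theorem of Tan and Lee. Away from the boundary such a replacement can be possible. For binary inputs under their condition, we determine exactly when time-division attains the entire message–key region.

## I. Introduction

In covert communication, a transmitter must reach its receivers while a warden remains unable to tell whether anything is being sent. Silence is represented by an input symbol $0$, and we call every other transmitted symbol a *pulse*. If no mixture of pulses looks like silence to the warden, then $n$ channel uses accommodate only $O(\sqrt n)$ pulses. This leads to the square root law [1]. Bloch [2] and Wang, Wornell and Zheng [3] found the optimal constant, and Bloch also found the length of the secret key needed to attain it.

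Tan and Lee [4] studied a broadcast channel (BC) with two receivers and a warden. Under a condition comparing the two receivers, they showed that time-division between point-to-point codes achieves the covert capacity region. They explained this with a picture [4, Fig. 2]: when two sparse words are superimposed, their pulses rarely collide, so each pulse belongs to one receiver.

That picture describes one construction. An arbitrary encoder is just a map from keys and messages to sparse words, and its pulses have no evident owners. In this paper we ask whether the picture nevertheless describes *every* optimal code. The answer matters for the key. A receiver that is better than the warden has more message randomness than it needs to hide its own pulses. A code that mixes the messages thoroughly might use the surplus to hide a receiver that is worse than the warden.

### A. Related Work

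Steinberg and Wigger determined the covert capacity region of degraded BCs and showed that time-division can be suboptimal [5]. They also evaluated the covert form of Marton's inner bound [6]. Both papers assume an unlimited key. Key lengths for multiple-access channels were studied in [7] and [8], and the latter gives the point-to-point tradeoff at every throughput. Optimality of time-division without a warden was studied in [9], [10].

To our knowledge, the only characterization of the key length stated for the present model is [4, Theorem 3]. We show that its direct part fails when the warden lies between the receivers, already for binary symmetric channels. The main result of that paper, [4, Theorem 2], is unaffected.

Properties shared by all good codes have been studied through their empirical distributions [11] and, for Gaussian BCs, through their estimation error curves [12]. Our result is in the same spirit, but it decomposes the codewords themselves.

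We borrow several tools. Differentiating mutual information in an erasure probability comes from EXIT analysis [13]. Lemma 2 is a weighted form of the tensorization of the more capable order [14]. Removing dependence by revealing a few observations is the idea of the pinning lemma [15]. We also use the strong functional representation lemma [16]. The direct parts combine superposition coding [17] with resolvability [2], [18]. The scheme of Theorem 3 uses cloud centers of the kind in [5], in the role that channel prefixing plays in stealth communication [19].

### B. Main Contribution

Theorem 1 shows that, under the strict form of the condition in [4], every optimal code divides its pulses among the receivers. It holds for any finite input alphabet and any number of receivers, and it does not assume degradedness.

Theorem 2 deduces the minimum key length on the optimal boundary, under a uniqueness assumption that is automatic for binary inputs. For binary inputs this minimum is the key length of time-division. For larger alphabets it can be smaller, and it is attained by assigning input *symbols* to receivers.

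Theorems 3 and 4 concern points away from the boundary. The former gives the least key per message nat when another receiver can supply cover traffic. The latter decides, for binary inputs under the condition in [4], whether time-division is optimal for messages and key jointly.

### C. Intuition Behind the Main Result

Take two receivers, and condition on the key and the weaker receiver's message. The converse applies the condition of [4] to a posterior distribution of each input symbol. If the condition is strict, the converse can be tight only if these posteriors are close to point masses. So each pulse is either almost certain or almost entirely unexpected. We would like to assign the certain pulses to the weaker receiver and the rest to the stronger one.

The difficulty is that these posteriors also depend on a constant fraction of the channel outputs, which reveal much of the stronger receiver's message. We show that tightness has a second consequence: the stronger receiver's information grows linearly with the fraction of its outputs that is revealed. A vanishing fraction then predicts each output about as well as a constant fraction does. That vanishing fraction can be compressed into a short header.

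### D. Paper Outline

Section II gives the model and Section III states the results. Section IV proves Theorem 1, Section V proves Theorems 2–4, and Section VI treats the special channels. Section VII lists open problems. The Appendix contains the random coding argument.

### E. Notation

Logarithms are natural, $u^+:=\max\{u,0\}$, and $\langle\cdot,\cdot\rangle$ is the inner product over the nonzero input symbols. For a channel $V$ with input distribution $P$, the output distribution is $PV$ and the mutual information is $I(P,V)$. Put
$$d_V(x):=D\big(V(\cdot|x)\,\|\,V(\cdot|0)\big),\qquad D_V(P):=D\big(PV\,\|\,V(\cdot|0)\big).$$

For a random word $X^n$, the vector $m(X^n)$ lists the expected number of occurrences of each nonzero symbol, and $|m(X^n)|$ is the sum of its entries. A random word $C^n$ is a *subword* of $X^n$ if $C_i\in\{0,X_i\}$ for all $i$. The binary symmetric channel $\mathrm{BSC}(p)$ always has $p\in(0,1/2)$.

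## II. Problem Formulation

The input alphabet $\mathcal X$ is finite and contains $0$. Receiver $j\in\{1,\dots,N\}$ observes $Y_j^n$ through a memoryless channel $V_j$, and the warden observes $Z^n$ through a memoryless channel $Q$. All output alphabets are finite.

We keep the standing assumptions of [4]. For every channel $V$, the distribution $V(\cdot|0)$ has full support. The distribution $Q_0:=Q(\cdot|0)$ is not a mixture of the other rows of $Q$. We also exclude receivers whose rows are all equal. Fix $\delta>0$.

**Definition 1.** A *code* of length $n$ has independent uniform messages $W_j\in\{1,\dots,M_{jn}\}$ and an independent uniform key $S\in\{1,\dots,K_n\}$. The input $X^n$ is a function of $(S,W_1,\dots,W_N)$, and receiver $j$ estimates $W_j$ from $(Y_j^n,S)$. The code must satisfy $D(P_{Z^n}\|Q_0^{\times n})\le\delta$.

**Definition 2.** A sequence of codes *achieves* $(L_1,\dots,L_N)$ if its average error probability tends to zero and
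$$\liminf_{n\to\infty}\frac{\log M_{jn}}{\sqrt{n\delta}}\ge L_j\quad\text{for all }j.$$
The *message–key region* $\mathcal R$ consists of the nonnegative tuples $(L_1,\dots,L_N,L_{\rm key})$ for which such a sequence exists with $\limsup_n(\log K_n)/\sqrt{n\delta}\le L_{\rm key}$.

A diagonal argument shows that $\mathcal R$ is closed. Note that $L_{\rm key}=0$ allows a key of $o(\sqrt n)$ nats.

For vectors $\mu$ indexed by the nonzero symbols, define
$$\chi(\mu):=\sum_z\frac{\big(\sum_{x\ne0}\mu(x)(Q(z|x)-Q_0(z))\big)^2}{Q_0(z)},\qquad \mathcal M:=\{\mu\ge0:\chi(\mu)\le2\}.$$
The assumption on $Q_0$ makes $\mathcal M$ compact. Write $a_j:=d_{V_j}$ and $c:=d_Q$. The covert capacity of receiver $j$ is [2], [3]
$$L_j^*=\max_{\mu\in\mathcal M}\langle a_j,\mu\rangle. \tag{1}$$
We number the receivers so that $L_1^*\ge\dots\ge L_N^*>0$.

For binary inputs, $a_j$ and $c$ are scalars and $\mathcal M$ is an interval $[0,\mu^*]$. Then $L_j^*=a_j\mu^*$, and we put $L_Z^*:=c\mu^*$.

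## III. Main Results

### A. A Condition on BCs

**Condition 1.** For $j=2,\dots,N$ and every input distribution $P$,
$$0\le\frac{I(P,V_{j-1})}{L_{j-1}^*}\le\frac{I(P,V_j)}{L_j^*}. \tag{2}$$
The condition holds *strictly* if $L_1^*>\dots>L_N^*$ and both inequalities in (2) are strict whenever $P$ is not a point mass.

For $N=2$, (2) is the condition of [4]. In the simplest cases, strictness follows from distinct capacities.

**Proposition 1.** Suppose that the input and all receivers' outputs are binary, and that $L_1^*>\dots>L_N^*$. If Condition 1 holds, then it holds strictly. It always holds when the receivers' channels are BSCs.

The assertion about BSCs was observed numerically in [4].

Under Condition 1, achievable throughputs satisfy $\sum_jL_j/L_j^*\le1$. This is [4, Theorem 2] for $N=2$, and it follows from (15) below in general. Time-division attains the bound. A *boundary point* is a tuple $L_j=\rho_jL_j^*$, where $\rho$ is a probability vector.

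### B. Optimal Codes Divide Their Pulses

**Theorem 1.** Let Condition 1 hold strictly. Consider any sequence of codes, with keys of any length, that achieves a boundary point. Then there is a function $T$ of $(S,W_1,\dots,W_N)$ with $H(T)=o(\sqrt n)$, and there are subwords $B_1^n,\dots,B_N^n$ of $X^n$, such that each pulse of $X^n$ lies in exactly one of them and, for every $j$:

(a) $B_j^n$ is a function of $(T,S,W_j,\dots,W_N)$;

(b) $\langle a_j,m(B_j^n)\rangle=\log M_{jn}+o(\sqrt n)$;

(c) $H(W_j\mid B_j^n,T,S,W_{j+1},\dots,W_N)=o(\sqrt n)$.

### C. Remarks on the Main Theorem

1. A word with expected pulse counts $m$ conveys at most $\langle a_j,m\rangle$ nats to receiver $j$. So (b) says that layer $j$ has exactly the size of an optimal point-to-point code for $W_j$. Part (c) says that the layer carries that message.

2. By (a), the stronger receivers' messages influence layer $j$ only through the header $T$. The header allows for codes in which, say, one bit of $W_1$ selects one of two codebooks for receiver 2.

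3. The layers may be interleaved in time, and layer $j$ may depend on the weaker receivers' messages.

4. Strictness cannot be dropped, even if the capacities are distinct. See Example 4.

### D. The Length of the Secret Key on the Boundary

Suppose that (1) has a unique maximizer $\mu^*$ for $j=N$. This holds whenever the vectors $Q(\cdot|x)-Q_0$, $x\neq0$, are linearly independent, because $\chi$ is then strictly convex. In particular, it holds for binary inputs. Put $e:=a_N/L_N^*$, so that $\langle e,\mu^*\rangle=1$, and define
$$\Phi(\sigma):=\min\{\langle c,v\rangle:\ 0\le v\le\mu^*,\ \langle e,v\rangle=\sigma\},\qquad 0\le\sigma\le1. \tag{3}$$
The minimum is attained by filling the coordinates of $v$ in increasing order of $c(x)/e(x)$.

**Theorem 2.** Let Condition 1 hold strictly and let $\mu^*$ be unique. At the boundary point $L_j=\rho_jL_j^*$, the least $L_{\rm key}$ in $\mathcal R$ is
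$$L_{\rm key}^*=\max_{1\le j\le N}\Big[\Phi\Big(\sum_{l\ge j}\rho_l\Big)-\sum_{l\ge j}L_l\Big]^+. \tag{4}$$

Each term in (4) involves a receiver together with all weaker ones. So a weaker receiver's surplus can offset a stronger receiver's need for key, but the reverse is impossible.

**Corollary 1.** If the input is binary and Condition 1 holds strictly, then
$$L_{\rm key}^*=\sum_j\rho_j\,(L_Z^*-L_j^*)^+. \tag{5}$$

For $N=2$, [4, Theorem 3] gives $\big(\sum_j\rho_j(L_Z^*-L_j^*)\big)^+$ instead. Its direct part adds the key rates of the two time slots even when one of them is negative. That value is smaller than (5) whenever $L_2^*<L_Z^*<L_1^*$ and $\rho_1\rho_2>0$.

**Example 1.** Let $V_1=\mathrm{BSC}(0.01)$, $V_2=\mathrm{BSC}(0.2)$, $Q=\mathrm{BSC}(0.1)$ and $\rho=(1/2,1/2)$. The formula of [4] gives zero, whereas $L_{\rm key}^*\approx0.25$.

**Example 2.** Let $\mathcal X=\{0,1,2\}$. Let $G(q_1,q_2)$ be the channel that draws $k\in\{1,2\}$ uniformly and outputs $k$, together with $\mathbf 1\{X=k\}$ passed through $\mathrm{BSC}(q_k)$. For $p_1<p_2$, take $V_j=G(p_j,p_j)$ and $Q=G(p_1,p_2)$. At $\rho_j=\mu^*(j)/|\mu^*|$, Theorem 2 gives $L_{\rm key}^*=0$, attained by assigning symbol $j$ to receiver $j$. Time-division between optimal point-to-point codes needs $L_{\rm key}=\rho_1\rho_2(L_1^*-L_2^*)>0$.

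### E. The Length of the Secret Key Away from the Boundary

Define
$$\eta_j:=\sup_{P:\,P(0)<1}\frac{D_{V_j}(P)}{D_Q(P)}.$$
The next result does not require Condition 1.

**Theorem 3.** Fix $j$, and suppose that $a_i(x)>c(x)$ for some receiver $i\ne j$ and some symbol $x$. Then the infimum of $L_{\rm key}/L_j$ over the tuples in $\mathcal R$ with $L_j>0$ is $(1/\eta_j-1)^+$. If $\eta_j>1$, then $\mathcal R$ contains a tuple with $L_j>0$ and $L_{\rm key}=0$.

For binary inputs, time-division between the point-to-point codes of [2], with a separate key segment for each slot, gives the region
$$\mathcal R_{\rm TD}:=\Big\{(L_1,\dots,L_N,L_{\rm key})\ge0:\ \sum_j\frac{L_j}{L_j^*}\le1,\ \ L_{\rm key}\ge\sum_jL_j\Big(\frac{L_Z^*}{L_j^*}-1\Big)^+\Big\}.$$

**Theorem 4.** Let the input be binary and let Condition 1 hold, not necessarily strictly. Then $\mathcal R=\mathcal R_{\rm TD}$ if and only if at least one of the following holds:

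(i) $L_1^*\le L_Z^*$;

(ii) $I(P,Q)/L_Z^*\le I(P,V_j)/L_j^*$ for all $P$ and all $j$ with $L_j^*<L_Z^*$.

Requirement (ii) is Condition 1 again, with the warden in the place of the stronger receiver.

**Corollary 2.** If $V_1,\dots,V_N$ and $Q$ are BSCs, then $\mathcal R=\mathcal R_{\rm TD}$.

**Example 3.** Let $Q(\cdot|0)=(1/2,1/2)$, $Q(\cdot|1)=(0,1)$, $V_1=\mathrm{BSC}(1/10)$ and $V_2=\mathrm{BSC}(1/4)$. Then $L_2^*<L_Z^*<L_1^*$ and $\eta_2\ge4/3$. On the boundary, receiver 2 needs its full time-division key. Away from the boundary, it can have positive throughput with $L_{\rm key}=0$.

**Example 4.** In Example 3, replace $V_2$ by $V_1$ followed by an erasure with probability $2/3$. Then the second inequality in (2) is an equality for all $P$. Some boundary point with $\rho_2>0$ is achievable with $L_{\rm key}=0$, and the conclusions of Theorems 1 and 2 both fail.

## IV. Proof of Theorem 1

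### A. Preliminaries

Throughout, $U$ is a finite random variable such that $U-X^n-(\text{channel outputs})$ is a Markov chain, and $m:=m(X^n)$.

For every channel $V$,
$$I(P,V)=\langle d_V,P\rangle-D_V(P),\qquad D_V(P)=O\big((1-P(0))^2\big). \tag{6}$$
The estimate is uniform in $P$, since relative entropy is at most the chi-squared distance.

Let $Y^n$ be the output of $V$, and put $D_V^n(U):=\mathbb E\,D\big(P_{Y^n|U}\|V(\cdot|0)^{\times n}\big)$. Then
$$D_V^n(U)=\langle d_V,m\rangle-I(X^n;Y^n|U)=I(U;Y^n)+D\big(P_{Y^n}\|V(\cdot|0)^{\times n}\big). \tag{7}$$
In particular, every code satisfies
$$D_Q^n(U)\le H(U)+\delta. \tag{8}$$

Suppose that a subword $C^n$ of $X^n$ is a function of $U$. Then
$$I(X^n;Y^n|U)\le\langle d_V,m-m(C^n)\rangle,\quad\text{equivalently}\quad D_V^n(U)\ge\langle d_V,m(C^n)\rangle. \tag{9}$$
Indeed, $I(X^n;Y^n|U=u)\le\sum_iI(X_i;Y_i|U=u)$. The terms with $C_i\neq0$ vanish, and (6) bounds the others.

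The next fact is standard [2], [3].

**Lemma 1.** For any sequence of codes, $|m|=O(\sqrt n)$, and every limit point of $m/\sqrt{n\delta}$ lies in $\mathcal M$.

*Proof.* Let $\bar P$ be the average marginal of $X^n$. Superadditivity and convexity give $nD_Q(\bar P)\le\delta$. By the assumption on $Q_0$, $\|\bar PQ-Q_0\|_1$ is at least a positive constant times $|m|/n$. Pinsker's inequality then gives $|m|=O(\sqrt n)$. Finally, Taylor expansion gives $nD_Q(\bar P)=\frac\delta2\chi(m/\sqrt{n\delta})+o(1)$. ∎

### B. Interpolating Between Two Receivers

Let $V$ and $\tilde V$ have outputs $Y^n$ and $\tilde Y^n$. For $s,t\ge0$ with $s+t\le1$, form an observation $O^n$ as follows. Independently at each position, observe $X_i$ through $V$ with probability $s$, through $\tilde V$ with probability $t$, and otherwise not at all. The symbol $O_i$ also records which case occurred.

Let $O_{-i}$ denote $O^n$ without its $i$th entry, and let $\pi_i$ be the posterior distribution of $X_i$ given $(U,O_{-i})$. Put $J(s,t):=I(X^n;O^n|U)$.

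Give each position its own parameters $(s_i,t_i)$ for a moment. The chain rule gives
$$I(X^n;O^n|U)=I(X^n;O_{-i}|U)+s_i\,\mathbb E I(\pi_i,V)+t_i\,\mathbb E I(\pi_i,\tilde V).$$
Hence $J$ is a polynomial, with partial derivatives
$$J_s=\sum_i\mathbb E I(\pi_i,V),\qquad J_t=\sum_i\mathbb E I(\pi_i,\tilde V). \tag{10}$$

Decreasing $s$ or $t$ amounts to erasing more observations, and mutual information is concave in the input distribution. So both derivatives are nonincreasing in both variables. In particular, $J$ is concave in $s$. By (6), $0\le J_t\le\langle d_{\tilde V},m\rangle$.

For $\theta\in(0,1]$, integration along the segment from $(\theta,0)$ to $(0,1)$ gives
$$I(X^n;\tilde Y^n|U)-\theta I(X^n;Y^n|U)=\big[J(\theta,0)-\theta J(1,0)\big]+\int_0^1(J_t-\theta J_s)\big(\theta(1-t),t\big)\,dt. \tag{11}$$
The bracket is nonnegative, by concavity and $J(0,0)=0$.

**Lemma 2.** Let $\theta\in(0,1]$.

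(a) If $\theta I(P,V)\le I(P,\tilde V)$ for all $P$, then $\theta I(X^n;Y^n|U)\le I(X^n;\tilde Y^n|U)$.

(b) If $D_{\tilde V}(P)\le\theta D_V(P)$ for all $P$, then $D_{\tilde V}^n(U)\le\theta D_V^n(U)$.

*Proof.* In case (a), the integrand in (11) is nonnegative. In case (b), (6) and (10) show that it is at least $\langle d_{\tilde V}-\theta d_V,m\rangle$. Now apply (7). ∎

### C. Near Equality Identifies a Subword

The following lemma is the main step. It says that near equality in Lemma 2(a) forces near equality in (9), once a short header is added to $U$.

**Lemma 3.** Let $\theta\in(0,1)$, and suppose that $0<\theta I(P,V)<I(P,\tilde V)$ whenever $P$ is not a point mass. Consider a sequence of pairs $(U,X^n)$ with $|m|=O(\sqrt n)$ and
$$\Delta:=I(X^n;\tilde Y^n|U)-\theta I(X^n;Y^n|U)=o(\sqrt n).$$
Then there is a function $T$ of $(U,X^n)$ with $H(T)=o(\sqrt n)$, and a subword $C^n$ of $X^n$ that is a function of $(U,T)$, such that
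$$\langle d_{\tilde V},m-m(C^n)\rangle\le I(X^n;\tilde Y^n|U)+o(\sqrt n).$$

*Proof.* *1) A vanishing fraction of the outputs suffices.* Choose $\epsilon=\epsilon_n\to0$ so slowly that $\Delta/\epsilon^2=o(\sqrt n)$. The bracket and the integrand in (11) are nonnegative. So there is $t_0\in[0,\epsilon^2]$ such that, with $s_0:=\theta(1-t_0)$,
$$(J_t-\theta J_s)(s_0,t_0)\le\Delta/\epsilon^2=o(\sqrt n). \tag{12}$$
Since $0<\theta<1$, for large $n$ we have $\epsilon\le s_0$ and $s_0+\epsilon+t_0\le1$.

Put $I_0:=J(1,0)$. The function $J(s,0)-sI_0$ is concave, vanishes at $0$ and $1$, and is at most $\Delta$ at $\theta$. It therefore lies between $0$ and $\Delta/\min\{\theta,1-\theta\}$. Using the bound on $J_t$, we obtain for all $t\le\epsilon^2$
$$0\le J(s,t)-sI_0\le\Gamma:=\frac{\Delta}{\min\{\theta,1-\theta\}}+\epsilon^2\langle d_{\tilde V},m\rangle .$$
Note that $\Gamma/\epsilon=o(\sqrt n)$.

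Compare $J_s(s_0,t_0)$ with the difference quotient over $[s_0,s_0+\epsilon]$, and $J_s(\epsilon,0)$ with the one over $[0,\epsilon]$. Concavity and monotonicity give
$$I_0-\Gamma/\epsilon\le J_s(s_0,t_0)\le J_s(\epsilon,0)\le I_0+\Gamma/\epsilon. \tag{13}$$

From now on, $O^n$ and $\pi_i$ refer to the point $(s_0,t_0)$. Obtain $\bar O^n$ from $O^n$ by erasing every output of $\tilde V$ and keeping each output of $V$ independently with probability $\epsilon/s_0$. This is the observation at $(\epsilon,0)$. Its posteriors are $\bar\pi_i=\mathbb E[\pi_i\mid U,\bar O_{-i}]$.

Since $I(P,V)$ is $H(PV)$ minus a linear function of $P$, (10) and (13) give
$$\sum_i\mathbb E\,D(\pi_iV\|\bar\pi_iV)=J_s(\epsilon,0)-J_s(s_0,t_0)=o(\sqrt n). \tag{14}$$
Moreover, $I(X^n;\bar O^n)\le\epsilon\langle d_V,m\rangle=o(\sqrt n)$ by (9).

*2) Guessing the pulses.* The hypothesis $I(P,V)>0$ implies that the rows of $V$ are distinct. Choose $r\in(0,1)$ such that their pairwise $\ell_1$ distances exceed $4r$. Let $\hat X_i$ be the symbol whose row is nearest to $\bar\pi_iV$, with ties broken by a fixed rule. Then $\hat X^n$ is a function of $(U,\bar O^n)$.

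Fix $\zeta\in(0,r/2]$. Call position $i$ *good* if $\pi_i(x)\ge1-\zeta$ for some $x\in\mathcal X$ and $\|\pi_iV-\bar\pi_iV\|_1\le r$. At a good position, $\bar\pi_iV$ is within $2r$ of row $x$, so $\hat X_i=x$.

The expected number of positions that are not good is $o(\sqrt n)$. For the first requirement, this follows from (10) and (12), because $I(P,\tilde V)-\theta I(P,V)$ has a positive minimum on the compact set $\{P:\max_xP(x)\le1-\zeta\}$. For the second, it follows from (14) and the inequalities of Pinsker and Markov.

Define the number of wrong pulses and the total value of the missed pulses by
$$F:=\sum_i\mathbf 1\{\hat X_i\notin\{0,X_i\}\},\qquad \Lambda:=\sum_id_{\tilde V}(X_i)\,\mathbf 1\{\hat X_i=0\}.$$
Given $(U,O_{-i},\bar O_{-i})$, both $\hat X_i$ and the goodness of $i$ are determined, and $X_i$ has distribution $\pi_i$.

At a good position with $\hat X_i\ne0$, the guess is wrong with conditional probability at most $\zeta\le2\zeta(1-\pi_i(0))$. Hence
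$$\mathbb EF\le2\zeta|m|+o(\sqrt n).$$

At a good position with $\hat X_i=0$, (6) gives $\langle d_{\tilde V},\pi_i\rangle\le I(\pi_i,\tilde V)+O\big(\zeta(1-\pi_i(0))\big)$. Hence
$$\mathbb E\Lambda\le J_t(s_0,t_0)+O(\zeta|m|)+o(\sqrt n).$$
By (12) and (13), $J_t(s_0,t_0)\le\theta I_0+o(\sqrt n)$, and $\theta I_0\le I(X^n;\tilde Y^n|U)$.

The guess $\hat X^n$ does not depend on $\zeta$. Letting $\zeta\to0$ after $n\to\infty$ therefore gives
$$\mathbb EF=o(\sqrt n),\qquad\mathbb E\Lambda\le I(X^n;\tilde Y^n|U)+o(\sqrt n).$$

*3) Compressing the observation.* The strong functional representation lemma [16] states that, for a pair $(A,B)$ with finite mutual information $I$, one can write $B=g(A,R)$ with $R$ independent of $A$ and $H(B|R)\le I+\log_2(I+1)+4$, all in bits.

Apply it to $(X^n,\bar O^n)$, taking $R$ independent of $(U,X^n)$. This preserves the joint law of $(U,X^n,\bar O^n)$ and gives $H(\bar O^n|R)=o(\sqrt n)$.

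Choose $\lambda_n\to\infty$ with $\lambda_n\big(\mathbb EF+H(\bar O^n|R)\big)=o(\sqrt n)$. By averaging, some value $\omega$ of $R$ satisfies
$$\mathbb E[\Lambda|R=\omega]+\lambda_n\big(\mathbb E[F|R=\omega]+H(\bar O^n|R=\omega)\big)\le I(X^n;\tilde Y^n|U)+o(\sqrt n).$$
All terms on the left are nonnegative, and the right side is $O(\sqrt n)$.

Fix $R=\omega$, and keep the same guessing rule. Now $\bar O^n$ is a function of $X^n$ with entropy $o(\sqrt n)$. The law of $(U,X^n)$ is unchanged, and both conclusions of Step 2 still hold.

*4) Deleting the wrong pulses.* Let $\hat X^n$ have $\nu$ pulses, so that $\mathbb E\nu\le|m|+\mathbb EF=O(\sqrt n)$. Let $E$ be the binary string of length $\nu$ that marks the $F$ wrong ones.

For $\beta\in(0,1)$ we have $\binom\nu F\beta^F\le(1+\beta)^\nu$. Describing $\nu$, then $F$, then $E$ gives
$$H(E)\le2\log(n+1)+\beta\,\mathbb E\nu+\log(1/\beta)\,\mathbb EF.$$
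Since $\beta$ is arbitrary, $H(E)=o(\sqrt n)$.

Take $T:=(\bar O^n,E)$, and let $C^n$ be $\hat X^n$ with the marked pulses set to zero. This is a subword of $X^n$ and a function of $(U,T)$. Finally,
$$\langle d_{\tilde V},m-m(C^n)\rangle\le\mathbb E\Lambda+O(\mathbb EF)\le I(X^n;\tilde Y^n|U)+o(\sqrt n).\qquad∎$$

### D. Completing the Proof

*1) A telescoping identity.* Put $U_j:=(S,W_j,\dots,W_N)$, $U_{N+1}:=S$ and $I_j(U):=I(X^n;Y_j^n|U)$. Then
$$I(W_j;Y_j^n|U_{j+1})=I_j(U_{j+1})-I_j(U_j),$$
which is $O(\sqrt n)$ by (9) and Lemma 1. Fano's inequality therefore gives
$$\log M_{jn}=I_j(U_{j+1})-I_j(U_j)+o(\sqrt n).$$

For $j\ge2$, let $\theta_j:=L_j^*/L_{j-1}^*$ and $\Delta_j:=I_j(U_j)-\theta_jI_{j-1}(U_j)$. Summing, we obtain for each $k$
$$\sum_{j\ge k}\frac{\log M_{jn}}{L_j^*}=\frac{I_N(S)}{L_N^*}-\frac{I_k(U_k)}{L_k^*}-\sum_{j>k}\frac{\Delta_j}{L_j^*}+o(\sqrt n). \tag{15}$$
Under Condition 1, Lemma 2(a) gives $\Delta_j\ge0$. Also $I_1(U_1)=0$, and
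$$I_N(S)\le\langle a_N,m\rangle\le L_N^*\sqrt{n\delta}+o(\sqrt n).$$

Taking $k=1$ shows that $\sum_jL_j/L_j^*\le1$. At a boundary point, all these bounds must be tight. Writing $\simeq$ for equality up to $o(\sqrt n)$, we conclude that
$$\Delta_j\simeq0,\qquad I_N(S)\simeq\langle a_N,m\rangle\simeq L_N^*\sqrt{n\delta},\qquad\log M_{jn}\simeq L_j\sqrt{n\delta}. \tag{16}$$

Applying (2) to $P(x)=\gamma=1-P(0)$ and letting $\gamma\to0$ also gives, by (6),
$$\theta_ja_{j-1}(x)\le a_j(x)\quad\text{for all }x. \tag{17}$$

*2) Constructing the layers.* For each $j\ge2$, apply Lemma 3 to $(V_{j-1},V_j,\theta_j,U_j)$. This yields $T_j$ and $C_j^n$. Let $T:=(T_2,\dots,T_N)$.

Enlarge $C_j^n$ to include the pulses of $C_{j+1}^n,\dots,C_N^n$. It remains a subword of $X^n$ and is a function of $(T,U_j)$, and the bound of Lemma 3 still holds. Set $C_1^n:=X^n$ and $C_{N+1}^n:=0^n$. Let $B_j^n$ consist of the pulses in $C_j^n$ that are not in $C_{j+1}^n$. This proves (a).

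*3) The sizes of the layers.* Let $r_j:=m-m(C_j^n)$. Conditioning on $T$ lowers any $I_l(U_j)$ by at most $H(T)$. So for $2\le j\le N$, (9), Lemma 3, (16) and (17) give
$$I_j(U_j)-H(T)\le\langle a_j,r_j\rangle\le I_j(U_j)+o(\sqrt n),$$
$$I_{j-1}(U_j)-H(T)\le\langle a_{j-1},r_j\rangle\le\frac{\langle a_j,r_j\rangle}{\theta_j}\le I_{j-1}(U_j)+o(\sqrt n).$$
We also have $r_1=0$ and $r_{N+1}=m$. Together with (16), this shows that for every $j$,
$$\langle a_j,r_j\rangle\simeq I_j(U_j),\qquad\langle a_j,r_{j+1}\rangle\simeq I_j(U_{j+1}).$$
Since $m(B_j^n)=r_{j+1}-r_j$, subtraction proves (b).

*4) The layers carry the messages.* The word $C_j^n$ is a function of $(B_j^n,T,U_{j+1})$. Hence, by (9),
$$\begin{aligned}H(B_j^n|T,U_{j+1})&\ge I_j(T,U_{j+1})-I_j(B_j^n,T,U_{j+1})\\&\ge I_j(U_{j+1})-H(T)-\langle a_j,r_j\rangle\simeq\log M_{jn}.\end{aligned}$$
By (a),
$$H(W_j|B_j^n,T,U_{j+1})=H(W_j|T,U_{j+1})-H(B_j^n|T,U_{j+1}).$$
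The first term on the right is at most $\log M_{jn}$, which proves (c). ∎

## V. Proofs of the Results on the Secret Key

All direct parts use the following lemma, proved in the Appendix. It does not depend on how the receivers are ordered.

**Lemma 4.** For each large $n$, let $A_1,\dots,A_N$ be random variables on fixed finite alphabets, and let $A_{N+1}$ be constant. Assume that:

- $X$ is a function of $A_1$, and each $A_{j+1}$ is a function of $A_j$;
- $\Pr(X=x)=\mu(x)\sqrt{\delta/n}$ for $x\ne0$, where $\chi(\mu)<2$;
- each conditional law $P_{X|A_j=\alpha}$ either does not depend on $n$ or tends to the point mass at $0$.

Write $\mathsf I$ for the limit of $\sqrt{n/\delta}\,I$, and assume that the limits below exist. Then a nonnegative tuple lies in $\mathcal R$ if, for all $j\le k$,
$$\sum_{l=j}^kL_l\le\mathsf I(A_j;Y_j|A_{k+1}),\qquad L_{\rm key}+\sum_{l\ge j}L_l\ge\mathsf I(A_j;Z). \tag{18}$$

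We evaluate these limits using (6) and the identity $I(A;Y)=\mathbb ED_V(P_{X|A})-D_V(P_X)$.

### A. Proof of Theorem 2

Let $\mu$ maximize (1) for receiver 1. By (17),
$$1=\frac{\langle a_1,\mu\rangle}{L_1^*}\le\frac{\langle a_j,\mu\rangle}{L_j^*}\le\langle e,\mu\rangle\le1.$$
Uniqueness gives $\mu=\mu^*$. Since $a_j/L_j^*\le e$ coordinatewise, it follows that
$$a_j(x)=L_j^*\,e(x)\quad\text{whenever }\mu^*(x)>0. \tag{19}$$
Write $\sigma_j:=\sum_{l\ge j}\rho_l$, with $\sigma_{N+1}=0$.

*Converse.* By (16), Lemma 1 and uniqueness, $m/\sqrt{n\delta}\to\mu^*$. So only $o(\sqrt n)$ pulses, on average, use symbols outside the support of $\mu^*$. Theorem 1(b) and (19) then give $\langle e,m(B_l^n)\rangle\simeq\rho_l\sqrt{n\delta}$.

Let $C_j^n$ be the union of layers $j,\dots,N$. Every limit point of $m(C_j^n)/\sqrt{n\delta}$ is feasible in (3) for $\sigma=\sigma_j$. By Theorem 1(a), $C_j^n$ is a function of $(T,U_j)$. So (8) and (9) give
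$$\begin{aligned}\log K_n+\sum_{l\ge j}\log M_{ln}+H(T)+\delta&\ge D_Q^n(T,U_j)\ge\langle c,m(C_j^n)\rangle\\&\ge\Phi(\sigma_j)\sqrt{n\delta}-o(\sqrt n).\end{aligned}$$
Together with (16), this proves that $L_{\rm key}$ is at least the right side of (4).

*Achievability.* The greedy minimizer $v(\sigma)$ of (3) is coordinatewise nondecreasing in $\sigma$. Put $\mu_l:=v(\sigma_l)-v(\sigma_{l+1})\ge0$, so that $\sum_l\mu_l=\mu^*$. Fix $\kappa\in(0,1)$.

Let $A_1=(l,x)$ with probability $\kappa\mu_l(x)\sqrt{\delta/n}$, and in that case set $X=x$. Otherwise set $A_1=0$ and $X=0$. Let $A_j=A_1$ if $A_1=(l,x)$ with $l\ge j$, and let $A_j=0$ otherwise.

For any channel $V$ with output $Y$, we have $\mathsf I(A_j;Y)=\kappa\langle d_V,v(\sigma_j)\rangle$. By (19),
$$\mathsf I(A_j;Y_j|A_{k+1})=\kappa L_j^*\sum_{l=j}^k\rho_l\ge\kappa\sum_{l=j}^kL_l,\qquad\mathsf I(A_j;Z)=\kappa\Phi(\sigma_j).$$
Lemma 4 shows that $\kappa(L_1,\dots,L_N,L_{\rm key}^*)\in\mathcal R$. Let $\kappa\to1$. ∎

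### B. Proof of Theorem 3

*Converse.* We may assume $\eta_j<1$. Let $U=(S,W_j)$. Fano's inequality, (7), Lemma 2(b) and (8) give
$$\log M_{jn}-o(\sqrt n)\le D_{V_j}^n(U)\le\eta_jD_Q^n(U)\le\eta_j(\log K_n+\log M_{jn}+\delta).$$
Hence $L_{\rm key}\ge(1/\eta_j-1)L_j$.

*Achievability.* We serve only receivers $i$ and $j$, which take the roles of 1 and 2 in Lemma 4. Fix $P$ with $D_{V_j}(P)>0$, and let $\kappa,\beta>0$.

With probability $\kappa\beta\sqrt{\delta/n}$, set $A_2=1$ and draw $X$ from $P$. With probability $\kappa\sqrt{\delta/n}$, set $A_2=0$ and $X=x$. Otherwise set $A_2=0$ and $X=0$. Put $A_1=(A_2,X)$. For small $\kappa$, the constraint $\chi(\mu)<2$ holds.

For any channel $V$ with output $Y$,
$$\mathsf I(A_2;Y)=\kappa\beta D_V(P),\qquad\mathsf I(A_1;Y|A_2)=\kappa\big(d_V(x)+\beta I(P,V)\big). \tag{20}$$
Take
$$L_j=\kappa\beta D_{V_j}(P),\qquad L_i=\kappa a_i(x)-L_j,\qquad L_{\rm key}=\kappa\beta\big(D_Q(P)-D_{V_j}(P)\big)^+.$$
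For small $\beta$, we have $L_i\ge0$ and $a_i(x)\ge c(x)+\beta\langle c,P\rangle$. All the inequalities in (18) then follow from (20).

The ratio $L_{\rm key}/L_j$ equals $\big(D_Q(P)/D_{V_j}(P)-1\big)^+$. Optimizing over $P$ proves both assertions. ∎

### C. Proof of Theorem 4

The inclusion $\mathcal R_{\rm TD}\subseteq\mathcal R$ follows from the construction in Section V-A with $\mu_l=L_l/a_l$.

By (6), the inequality in (ii) is equivalent to
$$D_{V_j}(P)\le(a_j/c)\,D_Q(P). \tag{21}$$

Suppose that (i) and (ii) both fail. Then $a_1>c$, and some $j$ has $a_j<c$ and $\eta_j>a_j/c$. Theorem 3 gives a tuple in $\mathcal R$ with $L_{\rm key}<(c/a_j-1)L_j$. This tuple is outside $\mathcal R_{\rm TD}$.

For sufficiency, only the key bound remains to be proved, and we may assume that some $a_j$ is less than $c$. If (i) holds, let $k=1$. Otherwise, let $k$ be the first index with $a_k<c$. In both cases,
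$$D_{V_k}^n(U_k)/a_k\le D_Q^n(U_k)/c.$$
Under (i), both sides equal $m$ by (7). Under (ii), the inequality follows from (21) and Lemma 2(b).

Multiply (15) by $\mu^*$, and use $\Delta_j\ge0$ and $I_N(S)\le a_Nm$. With (7) and (8), we get
$$\sum_{j\ge k}\frac{\log M_{jn}}{a_j}-o(\sqrt n)\le m-\frac{I_k(U_k)}{a_k}=\frac{D_{V_k}^n(U_k)}{a_k}\le\frac{\log K_n+\sum_{j\ge k}\log M_{jn}+\delta}{c}.$$
The numbers $c/a_j-1$ are nonnegative for $j\ge k$ and nonpositive for $j<k$. Therefore $L_{\rm key}\ge\sum_jL_j(c/a_j-1)^+$. ∎

## VI. Proofs for the Special Channels

### A. Proof of Proposition 1

Write $f_j(\gamma):=D_{V_j}(\mathrm{Bern}(\gamma))$. If $V_j(1|0)=p$ and $V_j(1|1)=p+d$, then $d\ne0$ and
$$\frac1{f_j''(\gamma)}=\Big(\frac pd+\gamma\Big)\Big(\frac{1-p}d-\gamma\Big).$$
This is a quadratic with leading coefficient $-1$.

Let $g:=f_{j-1}/a_{j-1}-f_j/a_j$. By (6), the second inequality in (2) says that $g\ge0$. The first is strict on $(0,1)$ because the rows differ. We have $g(0)=g'(0)=g(1)=0$.

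Since $a_{j-1}\ne a_j$, the equation $g''=0$ is equivalent to a quadratic equation with nonzero leading coefficient. By Rolle's theorem, $g'$ has at most three zeros.

Suppose that $g(\gamma_0)=0$ for some $\gamma_0\in(0,1)$. Then $g'$ vanishes at $0$, somewhere in $(0,\gamma_0)$, and somewhere in $(\gamma_0,1)$. If $g\ge0$, it also vanishes at $\gamma_0$, which is impossible. This proves the first assertion.

For BSCs, (6) gives $g(\gamma)=g(1-\gamma)$, so $g'(1)=0$. This again supplies a fourth zero, so $g$ has no zero in $(0,1)$. For $V_j=\mathrm{BSC}(p)$ and $u=\log\frac{1-p}p$, we have $f_j''(0)/a_j=2\sinh(u)/u$. Both this ratio and $a_j$ increase with $u$. Hence $g''(0)>0$, and $g>0$ on $(0,1)$. ∎

### B. Proofs of Corollaries 1 and 2

For binary inputs, $\Phi(\sigma)=\sigma L_Z^*$. The differences $L_Z^*-L_l^*$ increase with $l$. So the maximum in (4) collects exactly the positive terms, which gives (5).

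For Corollary 2, apply Proposition 1 to each pair of distinct BSCs among $V_1,\dots,V_N,Q$. Identical BSCs give equality. Thus Condition 1 and requirement (ii) of Theorem 4 both hold. ∎

### C. Verification of the Examples

*Example 1.* Here $(a_1,c,a_2)\approx(4.503,1.758,0.832)$ and $\mu^*\approx0.530$. Thus $(a_1+a_2)/2>c$, while (5) gives $\mu^*(c-a_2)/2\approx0.25$.

*Example 2.* Let $b_k$ and $\chi_k$ be the relative entropy and the chi-squared distance between the rows of $\mathrm{BSC}(p_k)$. For $x\in\{1,2\}$,
$$a_j(x)=b_j/2,\qquad c(x)=b_x/2,\qquad\chi(\mu)=\tfrac12\big(\chi_1\mu(1)^2+\chi_2\mu(2)^2\big).$$
So $\mu^*$ is unique, with $\mu^*(x)\propto1/\chi_x$.

Since $I(P,V_j)=\frac12\sum_{x\ne0}I(\mathrm{Bern}(P(x)),\mathrm{BSC}(p_j))$, Proposition 1 shows that Condition 1 holds strictly. The greedy rule fills symbol 2 first, so $\Phi(\rho_2)=L_2$ and $\Phi(1)=L_1+L_2$. Thus (4) vanishes.

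An optimal point-to-point code uses both symbols in the proportions of $\mu^*$. By [2], receiver 2's time slot then needs key rate $\rho_2(\langle c,\mu^*\rangle-L_2^*)=\rho_1\rho_2(L_1^*-L_2^*)$.

*Example 3.* We have $a_2=\frac12\log3<c=\log2<a_1=\frac45\log9$. The chi-squared distances of $V_2$ and $Q$ are $4/3$ and $1$. Letting $P(1)\to0$ gives $\eta_2\ge4/3$. Now apply Corollary 1 and Theorem 3.

*Example 4.* Now $a_2=a_1/3<c$ and $D_{V_2}=D_{V_1}/3$. The ratio $D_{V_2}(P)/D_Q(P)$ tends to $64/27$ as $P(1)\to0$. Fix $P$ for which it exceeds one.

Use the variables of Section V-B with $L_1=\mathsf I(A_1;Y_1|A_2)$, $L_2=\mathsf I(A_2;Y_2)$ and $L_{\rm key}=0$. By (20), the conditions (18) hold for small $\beta$, and
$$L_1/a_1+L_2/a_2=\kappa(1+\beta P(1))=\mu.$$
Increasing $\kappa$ so that $\mu\to\mu^*$ gives a boundary point with $\rho_2>0$ and $L_{\rm key}=0$, which violates (5). The converse in Section V-A uses strictness only through the conclusion of Theorem 1, so that conclusion fails as well.

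## VII. Conclusion and Future Work

Under the strict form of the condition of Tan and Lee, every optimal covert broadcast code divides its pulses among the receivers, up to a negligible header. When the weakest receiver's optimal input is unique, this determines the key length on the whole optimal boundary. Three questions remain open.

1. We have not determined all of $\mathcal R$ outside the cases covered by Theorem 4. Theorem 2 describes the boundary and Theorem 3 gives the least key per message nat, but the tradeoff between them is unknown.

2. If $\mu^*$ is not unique, Theorem 1 still applies, but (19) can fail. What replaces (4)?

3. Step 2 of Lemma 3 uses the finiteness of the input alphabet. Does a decomposition of energy take the place of the decomposition of pulses for Gaussian BCs?

## Appendix: Proof of Lemma 4

Fix $\xi\in(0,1)$, and take
$$M_{jn}=\Big\lfloor \exp\big((1-\xi)L_j\sqrt{n\delta}\big)\Big\rfloor,\qquad K_n=\Big\lceil \exp\Big(\big(L_{\rm key}+\xi+\xi\textstyle\sum_lL_l\big)\sqrt{n\delta}\Big)\Big\rceil.$$
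For each $(s,w_N)$, draw a word $A_N^n$ with i.i.d. letters from $P_{A_N}$. For $j=N-1,\dots,1$ and each $(s,w_j,\dots,w_N)$, draw $A_j^n$ from its parent word through $P_{A_j|A_{j+1}}$. The transmitter sends the input word determined by $A_1^n$.

*Information densities.* Using the single-letter distributions, define
$$\imath_{jk}:=\sum_{i=1}^n\log\frac{P(Y_{j,i}|A_{j,i})}{P(Y_{j,i}|A_{k+1,i})},\qquad\imath_j:=\sum_{i=1}^n\log\frac{P(Z_i|A_{j,i})}{P_Z(Z_i)}.$$
Each denominator that occurs is either a fixed positive number or converges to one that is positive. So the summands are uniformly bounded above.

On any bounded interval of $u\ge0$, $u\log^2u$ is at most a constant times $u\log u-u+1$. Hence, for the transmitted words, the second moment of each summand is at most a constant times its mean. That mean is $O(n^{-1/2})$ by (6).

Each sum therefore has variance $O(\sqrt n)$. By Chebyshev's inequality, it converges in probability to the corresponding $\mathsf I$ after division by $\sqrt{n\delta}$. By Bernstein's inequality, an upward deviation of order $\sqrt n$ has probability $\exp(-\Omega(\sqrt n))$.

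*Reliability.* Given the key, receiver $j$ looks for the unique $(w_j,\dots,w_N)$ such that
$$\imath_{jk}>\sum_{l=j}^k\log M_{ln}+n^{1/4}\quad\text{for every }k\ge j\text{ with }L_k>0.$$
By (18), the true tuple passes with probability tending to one.

Consider a wrong tuple whose largest wrong index is $k$. Then $L_k>0$, and its word $A_j^n$ is conditionally independent of $Y_j^n$ given the true word $A_{k+1}^n$. By Markov's inequality, it passes with probability at most $\exp(-n^{1/4})/\prod_{l=j}^kM_{ln}$. The union bound shows that the expected error probability vanishes.

*Covertness.* Let $\hat Q$ be the warden's output distribution for a given codebook, and let $\Pi_j:=K_n\prod_{l\ge j}M_{ln}$. Condition on the transmitted words $A_N^n,\dots,A_1^n$.

At most a fraction $1/\Pi_j$ of all indices share the transmitted path down to level $j$ and no further. Each of these has conditional expected output distribution $P(\cdot|A_j^n)$. Indices that share no level have expected output distribution $P_Z^{\times n}$. Jensen's inequality gives
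$$\mathbb E\,D(\hat Q\|P_Z^{\times n})\le\mathbb E\log\Big(1+\sum_j\frac{\exp(\imath_j)}{\Pi_j}\Big).$$

By (18), $\log\Pi_j\ge(\mathsf I(A_j;Z)+\xi)\sqrt{n\delta}-O(1)$. So the logarithm on the right is $\exp(-\Omega(\sqrt n))$ outside an event of probability $\exp(-\Omega(\sqrt n))$, and it is always $O(n)$. Its expectation is therefore $\exp(-\Omega(\sqrt n))$.

By Markov's inequality, some sequence of codebooks has vanishing error probability and $D(\hat Q\|P_Z^{\times n})=\exp(-\Omega(\sqrt n))$. For these codebooks,
$$D(\hat Q\|Q_0^{\times n})=D(\hat Q\|P_Z^{\times n})+nD(P_Z\|Q_0)+O\big(n\|\hat Q-P_Z^{\times n}\|_1\big).$$
By Pinsker's inequality and Taylor expansion, this tends to $\delta\chi(\mu)/2<\delta$. Letting $\xi\to0$ and using the closedness of $\mathcal R$ completes the proof. ∎
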